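# The Cube-Root Law for Iterative LLM-Based Architecture Search: A Sharp Speed Limit for Fine-Tuning on a Growing Corpus

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative LLM-based neural architecture search (NAS) samples programs, adds selected ones to a corpus, and fine-tunes on the whole corpus. We determine how many evaluations this loop needs, through four results. (1) If quality has sub-Gaussian spread $\sigma$ under each model, then $T$ evaluations raise mean quality by at most $\frac{2\sqrt2}{3}\sigma(\log T)^{3/2}$, up to a lower-order term and a complexity term. This holds for every threshold schedule, proxy and novelty filter, and the constant is sharp. (2) For finite-context generators of length-$L$ programs, including LoRA families, and for every elite set $\mathcal E$, the logarithm of the optimal number of evaluations is, to leading order,

$$\min_\theta\ \max\Big\{\big(\tfrac98\,L\,d_{\mathcal F}(\theta_0,\theta)^2\big)^{1/3},\ \log\tfrac1{p_\theta(\mathcal E)}\Big\},$$

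where $d_{\mathcal F}$ is the Fisher–Rao distance inside the model family. (3) On a hidden-target problem with $L$ parameters, an adaptive quality threshold attains the optimal exponent among all filters. (4) Delta generation from the same growing corpus needs only polynomially many evaluations. Fine-tuning can therefore reduce a cost of $e^{\Theta(L)}$ to $e^{\Theta(L^{1/3})}$, and in these families no filter or adapter rank improves the exponent $1/3$.

## 1 Introduction

Early NAS systems trained a controller to choose among predefined operations (Zoph and Le, 2017). Recent systems ask a language model to write the architecture as a program and then fine-tune the model on its successful outputs (Khalid et al., 2026). A variant writes diffs against earlier programs (Adhikari et al., 2026b).

Adhikari et al. (2026a) formalised this loop as a parametric Cross-Entropy (CE) method. For an unrestricted family they state the rate $1-(1-\rho_0)^t$, where $\rho_0$ is the initial elite probability. That expression is also the chance of seeing an elite in $t$ draws from the untrained model, so it does not separate fine-tuning from plain sampling. They leave adaptive thresholds, and rates under the LoRA constraint, to future work.

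The basic quantitative questions thus remain. *How much faster than sampling can iterative fine-tuning be? How much can a better filter or a larger adapter help? Does generating deltas change the answer?*

Our main contribution is a formula for the optimal cost of the loop, with matching upper and lower bounds. It rests on the feature that distinguishes this loop from classical CE: the corpus is never discarded. The current model must explain everything admitted so far, so it can move only about $\sqrt{\log T}$ standard deviations while the corpus doubles. The corpus doubles at most $\log_2T$ times. A fixed change in token statistics amounts to order $\sqrt L$ standard deviations. Equating $(\log T)^{3/2}$ with $\sqrt L$ gives the cube root.

Section 2 reviews earlier work and Section 3 defines the process. Section 4 presents the speed limit and the cube-root law. Section 5 compares thresholds and deltas on a concrete problem, and Section 6 discusses limitations. Complete proofs are in Appendix A.

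## 2 Related Work

**Cross-Entropy Method and Estimation of Distribution Algorithms.** The CE method is due to Rubinstein (1999), and Costa et al. (2007) study when it eventually samples an optimum. Krejca and Witt (2018) survey runtime bounds for related algorithms that forget old samples. On the OneMax problem these bounds are polynomial. Ollivier et al. (2017) describe such methods through Fisher geometry and bound the speed of the associated flow. The arcsine coordinate of Section 5 appears in the selection-response analysis of Mühlenbein and Schlierkamp-Voosen (1993).

**Training on Self-Generated Data.** Without selection, accumulating data can prevent model collapse (Gerstgrasser et al., 2024; Dey and Donoho, 2024; Barzilai and Shamir, 2025). With selection, Ferbach et al. (2024) prove reward improvement at the population level, and Liu et al. (2026) give finite-sample guarantees for filtered fine-tuning. Avestimehr et al. (2026) analyse coverage, lock-in and the cost of distinct discoveries. We are not aware of an earlier bound on improvement that is sharp over all selection rules for a general model family.

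**Poisoning of Running Averages.** The closest precedent for our mechanism comes from security. Nelson and Joseph (2006), and Kloft and Laskov (2012), show that $i$ points inserted within distance $r$ of a running centroid of $n$ points move it by at most $r\log(1+i/n)$. The harmonic sum in our proofs is theirs. In our setting the learner need not be an average, no radius is imposed, and atypical points must be paid for by sampling.

**Techniques.** Lemma A1 is the be-the-leader argument (Kalai and Vempala, 2005), in a form close to incremental EM (Neal and Hinton, 1998). We also use the method of types for Markov chains (Csiszár, 1998).

## 3 Mathematical Framework

### 3.1 The Cumulative Search Process

Let $\mathcal A$ be a countable set of programs, $q:\mathcal A\to\mathbb R$ a quality function, and $\{p_\theta:\theta\in\Theta\}$ a family of distributions on $\mathcal A$. Write $\mu_\theta=\mathbb E_{p_\theta}q$. Logarithms are natural.

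**Definition 1 (Cumulative Search).** Let $\mathcal L$ be a finite static corpus, possibly empty, and put $R(\theta)=\sum_{a\in\mathcal L}\log p_\theta(a)$. The initial parameter $\theta_0$ maximises $R$, with $R(\theta_0)>-\infty$. Start from the empty list $S_0$. Cycle $t=0,1,\dots$ has three steps.

1. **Generate:** draw a batch of independent candidates from $p_{\theta_t}$. The batch size may depend on the past.
2. **Filter:** append any subset of this batch to $S_t$, giving $S_{t+1}$. The rule may be randomised and may use $q$ and the entire history.
3. **Fine-tune:** choose any $\theta_{t+1}$ at which $R(\theta)+\sum_{a\in S_{t+1}}\log p_\theta(a)$ is at least its value at $\theta_t$. If nothing was appended, set $\theta_{t+1}=\theta_t$.

Fine-tuning is *exact* if $\theta_{t+1}$ maximises this objective. The budget $T$ is the total number of candidates. The search *finds* $\mathcal E\subseteq\mathcal A$ if some candidate lies in $\mathcal E$. We write $Q_t=\mu_{\theta_t}$.

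The process of Adhikari et al. (2026a), warm-started on $\mathcal L$, is the case of exact fine-tuning with a fixed threshold and a MinHash filter. Noisy proxies and top-$k$ selection are also special cases.

Let $a_1,a_2,\dots$ be the admitted programs, and let $\vartheta_i$ be the parameter that generated $a_i$. We say that $\theta$ *fits the first $n$ admissions* if

$$\prod_{i\le n}p_\theta(a_i)\ \ge\ \prod_{i\le n}p_{\vartheta_i}(a_i).\tag{1}$$

The current model always fits all admissions made so far (Lemma A1).

### 3.2 Finite-Context Families

**Definition 2 (Finite-Context Family).** Fix a finite vocabulary $V$ with $|V|\ge2$, a context length $K\ge0$, and a compact convex set $\Theta\subset\mathbb R^d$. For $c\in V^K$ and $v\in V$, let $P_\theta(v\mid c)\ge\eta>0$ be next-token probabilities that are Lipschitz in $\theta$. Then $p_\theta$ is the law on $V^L$ generated by $P_\theta$ from a fixed prompt.

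A time-homogeneous sliding-window softmax transformer with bounded LoRA factors is an example. We do not assume identifiability, convexity of the loss, or realisability of the elite distribution.

**Definition 3 (Intrinsic Fisher–Rao Distance).** For a positive kernel $P$, let $m_P$ be its stationary law of $(K+1)$-grams, with context marginal $m_P(c)$. Write $m_\theta=m_{P_\theta}$. The per-token Fisher metric is

$$ds^2=\sum_c m_P(c)\sum_v\frac{dP(v\mid c)^2}{P(v\mid c)}.$$

The distance $d_{\mathcal F}(\theta,\theta')$ is the infimum of the lengths of curves from $P_\theta$ to $P_{\theta'}$ that stay in the family.

## 4 Main Theoretical Results

### 4.1 The Corpus Resembles a Sample from the Current Model

Sections 4.1 and 4.2 place no restriction on the context length.

**Assumption 1 (Finite Complexity).** There is a set $\Theta'\subseteq\Theta$ with $|\Theta'|\le e^\kappa$ such that every $\theta$ has a representative $\theta'\in\Theta'$ with $p_\theta\le e\,p_{\theta'}$ pointwise.

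For example, suppose that programs have at most $L$ tokens, that $\Theta$ lies in a ball of radius $b$ in $\mathbb R^d$, and that token log-probabilities are $B$-Lipschitz. A maximal $1/(BL)$-separated subset then gives $\kappa=d\log(1+2bBL)$.

Put

$$\Lambda_n=\log(2e^2T/n),\qquad \kappa_\delta=\kappa+\log(1/\delta).$$

**Theorem 1 (Corpus Domination).** *Under Assumption 1, fix functions $f_{\theta',n}\ge0$ with $\mathbb E_{p_{\theta'}}f_{\theta',n}\le1$. In any cumulative search, the following holds with probability at least $1-\delta$. For every $n$ and every $\theta$ that fits the first $n$ admissions,*

$$\frac1n\sum_{i\le n}\log f_{\theta',n}(a_i)\ \le\ \Lambda_n+\frac{\kappa_\delta}{n}.$$

*Proof sketch.* For fixed admission times, the likelihood ratio against the generating models has mean at most one. There are $\binom Tn$ choices of times, and (1) removes the ratio. See Appendix A.2. ∎

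### 4.2 A Speed Limit on Quality Improvement

**Assumption 2 (Concentration).** For all $\theta\in\Theta$ and $\lambda\in\mathbb R$, $\ \mathbb E_{p_\theta}e^{\lambda(q-\mu_\theta)}\le e^{\lambda^2\sigma^2/2}$.

**Theorem 2 (Speed Limit).** *Under Assumptions 1 and 2, every cumulative search satisfies the following with probability at least $1-\delta$. For all cycles $s\le t$, with $n=\max(1,|S_s|)$,*

$$|Q_t-Q_s|\ \le\ \sigma\Big(\frac{2\sqrt2}{3}\Lambda_n^{3/2}+10\Lambda_n+10\sqrt{\kappa_\delta/n}\Big).\tag{2}$$

*Proof sketch.* Theorem 1 bounds the variance of the scores in every initial segment of the corpus. A running mean cannot move without creating variance, so these bounds limit its total movement. Theorem 1 also keeps $Q_t$ near the running mean. See Appendix A.2. ∎

The best of $T$ samples from a frozen model gains at most about $\sigma\sqrt{2\log T}$. The leading term of (2) is larger by the factor $\frac23\log T$. Once the corpus has $\kappa_\delta$ members, the bound on all further improvement depends only on $\sigma$ and $T/n$.

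**Corollary 3 (Bounded Token Influence).** *Let $\mathcal A=V^L$. Suppose that, under every $p_\theta$ and after every prefix, the choice of the next token changes the conditional expectation of $q$ by at most $M/L$. Suppose also that Assumption 1 holds with $\kappa+1=o(L/M^2)$. For fixed $\varepsilon>0$, any cumulative search that finds $\{q\ge Q_0+\varepsilon\}$ with probability at least $1/2$ has*

$$\log T\ \ge\ (1-o(1))\Big(\frac{9\varepsilon^2L}{2M^2}\Big)^{1/3}.$$

### 4.3 The Set of Reachable Models

Fix a finite-context family and let $L\to\infty$. The static corpus and $\theta_0$ may depend on $L$, subject to $\log(1+|\mathcal L|)=o(L^{1/3})$. Define

$$H_L(\theta)=\Big(\tfrac98\,L\,d_{\mathcal F}(\theta_0,\theta)^2\Big)^{1/3}.$$

**Theorem 4 (Reachable Models).** *Fix $\varepsilon>0$.*

1. *For all large $L$, every cumulative search satisfies $H_L(\theta_t)\le\log T+\varepsilon L^{1/3}$ for all $t$, with probability at least $1-1/L$.*
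2. *For every $\theta$ there is a filter under which exact fine-tuning, with batches of size one, reaches a kernel within $O(L^{-1/2})$ of $P_\theta$. With probability $1-o(1)$ it uses at most $\exp(H_L(\theta)+\varepsilon L^{1/3})$ candidates. These estimates are uniform in $\theta$.*

*Proof sketch.* For Part 1, follow the mean $(K+1)$-gram statistics of the corpus. A relative-entropy version of the variance argument bounds the Fisher length of their path. The path stays close to the family, so it cannot shortcut $d_{\mathcal F}$.

For Part 2, follow a nearly shortest curve to $P_\theta$. Admit the $n$-th program only if it lies $\sqrt{2\log(N/n)}$ standard deviations ahead of the current model, where $N$ is the final corpus size. Every doubling of the corpus then costs at most $N^{1+o(1)}$ candidates. See Appendix A.4. ∎

### 4.4 The Cube-Root Law

For non-empty $\mathcal E\subseteq V^L$, define

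$$\Phi_L(\mathcal E)=\min_{\theta\in\Theta}\ \max\Big\{H_L(\theta),\ \log\frac1{p_\theta(\mathcal E)}\Big\}.$$

**Theorem 5 (Cube-Root Law).** *Fix $\varepsilon>0$, let $\mathcal E_L\subseteq V^L$ be arbitrary non-empty sets, and write $\Phi_L=\Phi_L(\mathcal E_L)$.*

1. *Every cumulative search with $\log T\le\Phi_L-\varepsilon L^{1/3}$ finds $\mathcal E_L$ with probability $o(1)$.*
2. *Some cumulative search with exact fine-tuning and $\log T\le(1+\varepsilon)\Phi_L+\varepsilon L^{1/3}$ finds $\mathcal E_L$ with probability $1-o(1)$.*

*Proof sketch.* The search must reach a model and then draw an elite from it. The two terms in $\Phi_L$ are the logarithms of these two costs. See Appendix A.5. ∎

Let $y(a)$ be the empirical law of the $L$ cyclic $(K+1)$-grams of $a$.

**Corollary 6 (Rate under a LoRA Constraint).** *Let $q(a)=F(y(a))$ with $F$ continuous, let $\mathcal E_L=\{q\ge\tau\}$ be non-empty, and fix $\theta_0$ with $F(m_{\theta_0})<\tau$. Put*

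$$d_\tau=\inf\{d_{\mathcal F}(\theta_0,\theta):F(m_\theta)\ge\tau\}.$$

*Frozen sampling needs $e^{\Omega(L)}$ candidates. If $d_\tau$ is finite and is unchanged when "$\ge\tau$" is replaced by "$>\tau$", then $d_\tau>0$ and*

$$\Phi_L=(1+o(1))\big(\tfrac98\,d_\tau^2L\big)^{1/3}.$$

*A budget with the same leading exponent raises the elite probability to $1-o(1)$. If instead $F(m_\theta)<\tau$ for all $\theta$, then $\Phi_L=\Omega(L)$.*

Since $d_\tau$ is monotone in $\tau$, the strictness condition excludes only countably many attainable thresholds.

**Remark 1 (Role of the rank).** The adapter determines whether $\tau$ is attainable, and it determines the constant $d_\tau$. A larger family can shorten the route. Every route must still leave a fixed neighbourhood of $P_{\theta_0}$, so even full fine-tuning retains the exponent $1/3$.

**Remark 2 (Sharpness of Theorem 2).** Take independent bits with common mean $\theta\in[\frac14,\frac34]$, let $\theta_0=\frac12$, and let $q$ be the fraction of ones. Then $\sigma=1/(2\sqrt L)$, $\kappa=O(\log L)$ and $d_{\mathcal F}(\frac12,\frac12+x)=\arcsin 2x$. Theorem 4 gives a search whose gain is asymptotically $2x/\arcsin 2x$ times the bound (2). Letting $x\to0$ shows that $2\sqrt2/3$ cannot be lowered.

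## 5 Case Study: Thresholds and Deltas

The filter in Theorem 4 knows where it is going, and the number of parameters is fixed. We now consider a problem with neither feature.

**Definition 4 (Hidden Target).** Let $\mathcal A=\{0,1\}^L$, and let $q(a)$ be the fraction of positions at which $a$ agrees with an unknown string $a^*$. The family consists of all product distributions. The static corpus consists of $L$ strings and their complements, so $p_{\theta_0}$ is uniform. Fine-tuning is exact.

Here the model's mean quality $Q$ equals the mean score of the whole corpus, which the search can compute.

**Theorem 7 (Adaptive Thresholds Are Optimal).** *Fix $\tau\in(\frac12,1)$ and $\varepsilon\in(0,\frac12)$, and put $\Psi_L=\big(\frac98L\arcsin^2(2\tau-1)\big)^{1/3}$.*

1. *Every filter with $\log T\le(1-\varepsilon)\Psi_L$ finds $\{q\ge\tau\}$ with probability $o(1)$.*
2. *Let $N=e^{(1+\varepsilon)\Psi_L}$ and use batches of size one. When the whole corpus has $n$ members, admit $a$ if and only if*
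$$q(a)>Q+\sqrt{2Q(1-Q)\log(N/n)/L}.$$
*With probability $1-o(1)$, this rule finds $\{q\ge\tau\}$ within $e^{(1+5\varepsilon)\Psi_L}$ candidates.*

*Proof sketch.* Both parts track $\arcsin(2Q-1)$. Part 2 also shows that the $L$ agreement probabilities stay close together, so the variance needed for selection is preserved. See Appendix A.6. ∎

A *delta generator* on $V^L$ draws a baseline uniformly from the whole corpus and edits it. We require only that each single-token substitution has probability at least $\eta/L$.

**Theorem 8 (Delta Generation Is Polynomial).** *Let $\mathcal L$ and $\mathcal E$ be non-empty. With a delta generator, some filter places a member of $\mathcal E$ in the corpus after at most $L(|\mathcal L|+L)(1+\log L)/\eta$ candidates in expectation. On the hidden target, it suffices to admit the candidates that beat the best score in the corpus.*

This is a standard fitness-level bound (Wegener, 2002). Combined with the lower bounds above, it gives a superpolynomial separation between delta and full-code generation. The separation holds even when every generated program is valid.

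**Table 1.** Candidates needed on the hidden target for $\tau=0.9$, to leading order.

| Method | Candidates |
|---|---|
| Frozen sampling | $\exp(0.368\,L)$ |
| Cumulative fine-tuning, best filter | $\exp(0.989\,L^{1/3})$ |
| Cumulative fine-tuning, adaptive threshold | $\exp(0.989\,L^{1/3})$ |
| Delta generation, growing corpus | $O(L^2\log L)$ |

## 6 Discussion and Limitations

**Relation to classical CE theory.** Classical CE refits to recent elites, so its progress can be linear in the number of cycles. Under accumulation, progress is governed by the number of doublings of the corpus. A better proxy or novelty filter cannot remove the limit, because the lower bounds already allow a filter that knows $q$. Discarding old data or editing existing programs can remove it.

**Limitations.**

(i) Theorems 4 and 5 fix the vocabulary and context length as $L\to\infty$, and their error terms depend on both. Theorem 2 has no such restriction, but it is informative only when $\sigma$ and $\sigma\sqrt{\kappa/n}$ are small relative to the desired gain.

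(ii) The general upper bound optimises over filters that know the elite set. Optimality of score thresholds is proved only for the hidden target.

(iii) The lower bounds do not cover recency-weighted losses, updates that use rejected samples, or prompts containing earlier programs.

(iv) We report no experiments and do not claim to predict the 73–76% plateau discussed by Adhikari et al. (2026a).

## 7 Conclusion

Fine-tuning on a growing corpus obeys a speed limit of $\frac{2\sqrt2}{3}(\log T)^{3/2}$ units of quality spread, to leading order (Theorem 2). For finite-context families, the reachable models form a Fisher–Rao ball (Theorem 4), and this determines the cost of finding any elite set (Theorem 5). Thresholds attain the optimum on a hidden-target problem (Theorem 7), while delta generation escapes the limit (Theorem 8). Open problems include the exact constant for unbounded contexts and the cost of threshold-only rules in general families.

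## Appendix A: Full Proofs

Let $x_1,\dots,x_T$ be the candidates, and let $\nu_j$ be the model that generates $x_j$. Thus $\nu_j$ is the conditional law of $x_j$ given the past. A run that stops early is padded with rejected candidates.

### A.1 Two Lemmas

**Lemma A1.** *The parameter $\theta_t$ fits the first $n$ admissions whenever $|S_t|\le n\le|S_{t+1}|$. In particular, $\vartheta_n$ fits the first $n$ admissions.*

*Proof.* Let $\theta$ be the current parameter and $n$ the current number of admissions. We claim that, throughout the run,

$$R(\theta)+\sum_{i\le n}\log p_\theta(a_i)\ \ge\ R(\theta_0)+\sum_{i\le n}\log p_{\vartheta_i}(a_i).$$

Initially this is an equality. Appending a program adds the same term to both sides. Fine-tuning does not decrease the left side. This proves the claim, and (1) follows because $R(\theta)\le R(\theta_0)$. ∎

**Lemma A2.** *Let $r:[1,T]\to[0,\infty)$ be non-increasing and let $n\le T$. Suppose $\ell_2,\dots,\ell_n\ge0$ satisfy*

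$$\sum_{i=2}^k(i-1)^2\ell_i^2\le k\,r(k)^2\qquad(2\le k\le n).$$

*Then, for $1\le j\le n$,*

$$\sum_{i=j+1}^n\ell_i\ \le\ \int_j^T\frac{r(x)}x\,dx+3r(j).$$

*Proof.* Assume $j<n$. By Cauchy–Schwarz, $B_k=\sum_{i=j+1}^k(i-1)\ell_i\le k\,r(k)$. Summation by parts gives

$$\sum_{i=j+1}^n\ell_i=\frac{B_n}{n-1}+\sum_{k=j+1}^{n-1}\frac{B_k}{k(k-1)}\le2r(j)+\sum_{k=j+1}^{n-1}r(k)\Big(\frac1k+\frac1{k(k-1)}\Big).$$

The terms $r(k)/k$ sum to at most the integral. The terms $r(k)/(k(k-1))$ sum to at most $r(j)$. ∎

We also use the identity

$$\int_j^{U}\sqrt{2\log(U/x)}\,\frac{dx}x=\frac{2\sqrt2}3\log^{3/2}(U/j).\tag{3}$$

### A.2 The Speed Limit

**Proof of Theorem 1.** Fix $\theta'\in\Theta'$ and a set $I\subseteq\{1,\dots,T\}$ of size $n\ge1$. Put

$$Z=\prod_{j\in I}\frac{p_{\theta'}(x_j)f_{\theta',n}(x_j)}{\nu_j(x_j)}.$$

Each factor has conditional mean at most one, so $\mathbb EZ\le1$. By Markov's inequality and a union bound, with probability at least $1-\delta$ we have $Z\le2^n\binom Tne^{\kappa_\delta}$ for all $n$, $I$ and $\theta'$.

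On this event, take $I$ to be the indices of the first $n$ admissions. If $\theta$ fits them and $\theta'$ is its representative, then $\prod_{i\le n}p_{\theta'}(a_i)\ge e^{-n}\prod_{i\le n}p_{\vartheta_i}(a_i)$. Hence

$$\prod_{i\le n}f_{\theta',n}(a_i)\le e^nZ\le(2e^2T/n)^ne^{\kappa_\delta}.\qquad∎$$

**Proof of Theorem 2.** Let $X=q-\mu_{\theta'}$. Averaging Assumption 2 over a centred Gaussian $\lambda$ of variance $w/\sigma^2$ gives

$$\mathbb E_{p_{\theta'}}e^{wX^2/(2\sigma^2)}\le(1-w)^{-1/2}\qquad(0<w<1).$$

For each $k$, put $u=\Lambda_k+\kappa_\delta/k$, which exceeds one, and $w=u/(1+u)$. Apply Theorem 1 with $f_{\theta',k}=(1+u)^{-1/2}e^{wX^2/(2\sigma^2)}$. Whenever $\theta$ fits the first $k$ admissions,

$$\frac1k\sum_{i\le k}\frac{(q(a_i)-\mu_{\theta'})^2}{2\sigma^2}\le\Big(1+\frac1u\Big)\Big(u+\frac12\log(1+u)\Big)\le(\sqrt u+1)^2.$$

Therefore

$$\frac1k\sum_{i\le k}(q(a_i)-\mu_{\theta'})^2\le r(k)^2,\qquad r(x)=\sqrt2\,\sigma\big(\sqrt{\Lambda_x}+\sqrt{\kappa_\delta/x}+1\big).\tag{4}$$

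Let $\bar q_k$ be the mean of $q(a_1),\dots,q(a_k)$. By Lemma A1, some parameter fits the first $k$ admissions. The running-variance identity and (4) then give

$$\sum_{i=2}^ki(i-1)(\bar q_i-\bar q_{i-1})^2=\sum_{i\le k}(q(a_i)-\bar q_k)^2\le k\,r(k)^2.$$

So Lemma A2 applies with $\ell_i=|\bar q_i-\bar q_{i-1}|$.

Next, Jensen's inequality and $p_\theta\le e\,p_{\theta'}$ give $\lambda(\mu_\theta-\mu_{\theta'})\le1+\lambda^2\sigma^2/2$ for every $\lambda$. Thus $|\mu_\theta-\mu_{\theta'}|\le\sqrt2\sigma$. By (4), every $\theta$ that fits the first $k$ admissions satisfies

$$|\mu_\theta-\bar q_k|\le r(k)+\sqrt2\sigma.$$

If $S_t$ is empty, then $Q_t=Q_s$. Otherwise $\theta_t$ fits the first $|S_t|\ge n$ admissions and $\theta_s$ fits the first $n$. The latter also holds when $S_s$ is empty, since then $\theta_s=\vartheta_1$. Using Lemma A2 and (3),

$$|Q_t-Q_s|\le\int_n^T\frac{r(x)}xdx+5r(n)+2\sqrt2\sigma\le\sqrt2\sigma\Big(\tfrac23\Lambda_n^{3/2}+\Lambda_n+5\sqrt{\Lambda_n}+7+7\sqrt{\kappa_\delta/n}\Big).$$

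Since $\Lambda_n\ge2+\log2$, we have $\Lambda_n+5\sqrt{\Lambda_n}+7\le7\Lambda_n$. Finally, $7\sqrt2<10$. ∎

**Proof of Corollary 3.** The Doob martingale of $q$ has $L$ increments, each with conditional range at most $M/L$. Hoeffding's lemma gives Assumption 2 with $\sigma=M/(2\sqrt L)$.

By a union bound, with probability at least $4/5$ no candidate exceeds the mean of its generating model by more than $\sigma\sqrt{2\log(5T)}$. Apply Theorem 2 with $s=0$ and $\delta=1/5$. These two events and the success event have a common point, so

$$\varepsilon/\sigma\le\tfrac{2\sqrt2}3\Lambda_1^{3/2}+O\big(\Lambda_1+\sqrt{\kappa+1}\big).$$

Since $\sqrt{\kappa+1}=o(1/\sigma)$, this gives $\log^3T\ge(1-o(1))\,9\varepsilon^2/(8\sigma^2)$. ∎

### A.3 Geometry of Finite-Context Families

In Sections A.3–A.5, constants depend only on the family and on $\varepsilon$. The Euclidean norm is written $\|\cdot\|$.

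Let $\mathcal M$ be the polytope of probability vectors on $V^{K+1}$ whose first-$K$ and last-$K$ marginals agree. It contains every $y(a)$. For $y\in\mathcal M$, write $y(c)=\sum_vy(c,v)$ and $y(v\mid c)=y(c,v)/y(c)$.

The map $P\mapsto m_P$ is a smooth bijection from positive kernels onto the positive part of $\mathcal M$. Its inverse $m\mapsto m(\cdot\mid\cdot)$ is also smooth. We identify models with points of $\mathcal M$ and write $p_m$ for the corresponding law on $V^L$.

The family becomes a compact set $\mathcal F$ whose points have all entries at least $\eta^{K+1}$. Let $\mathcal U\subset\mathcal M$ consist of the points with all entries at least $\eta^{K+1}/2$. It is a compact convex neighbourhood of $\mathcal F$ in the affine hull of $\mathcal M$.

Define

$$\varphi(y)=\sum_{c,v}y(c,v)\log y(v\mid c),\qquad D(y\|m)=\sum_{c,v}y(c,v)\log\frac{y(v\mid c)}{m(v\mid c)}.$$

The function $\varphi$ is convex, being a negative conditional entropy. Its partial derivatives are $\log y(v\mid c)$, so $D$ is its Bregman divergence. Its Hessian form is

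$$|u|_m^2=\sum_{c,v}\frac{u(c,v)^2}{m(c,v)}-\sum_c\frac{u(c)^2}{m(c)}.$$

Substituting $dP(v\mid c)=(u(c,v)-m(v\mid c)u(c))/m(c)$ shows that this is the metric of Definition 3. It is therefore positive definite on directions parallel to $\mathcal M$.

Uniformly in $y\in\mathcal M$ and $m\in\mathcal U$,

$$c_0\|y-m\|^2\le D(y\|m)\le C\|y-m\|^2,\qquad D(y\|m)=\tfrac12|y-m|_m^2\big(1+O(\|y-m\|)\big).\tag{5}$$

Near $m$ this is Taylor's theorem. Away from $m$ it follows from convexity and boundedness of $D(\cdot\|m)$.

If $y_1,\dots,y_n$ have mean $\bar y\in\mathcal U$, direct expansion gives

$$\sum_{i\le n}D(y_i\|m)=\sum_{i\le n}D(y_i\|\bar y)+nD(\bar y\|m).\tag{6}$$

**Lemma A3.** *Uniformly in $m\in\mathcal U$, for large $L$:*

- *(a) $\log p_m(a)=L\varphi(y(a))-LD(y(a)\|m)+O(1)$ for every $a$;*
- *(b) $\mathbb E_{p_m}e^{LD(y(a)\|m)}\le L^C$;*
- *(c) there is a constant $A$ with $p_m\big(\|y(a)-m\|\le A/\sqrt L\big)\ge1/2$.*

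*Proof.* (a) The main term is the log-probability of $a$ when the prompt is replaced by the last $K$ tokens of $a$. This replacement changes at most $K$ factors, each by a bounded ratio.

(b) Fix $y$ and a context $c$. Every string with $y(a)=y$ that ends in $c$ has probability $e^{L\varphi(y)}$ under the kernel $y(\cdot\mid\cdot)$ started from $c$. So at most $|V|^Ke^{-L\varphi(y)}$ strings have $y(a)=y$. By (a), each value of $y$ contributes $O(1)$ to the expectation. There are at most $(L+1)^{|V|^{K+1}}$ values.

(c) The $(K+1)$-step transition probabilities of the chain of $(K+1)$-grams are bounded below, uniformly on $\mathcal U$. The biases and covariances of its state indicators therefore decay geometrically. The cyclic convention changes $y(a)$ by $O(1/L)$. Hence $\mathbb E\|y(a)-m\|^2=O(1/L)$, and Markov's inequality applies. ∎

**Lemma A4.** *The distance $d_{\mathcal F}$ is bounded and continuous on $\mathcal F\times\mathcal F$. For every $\varepsilon>0$ there is $\delta>0$ with the following property. If a curve in $\mathcal U$ stays within $\delta$ of $\mathcal F$ and its endpoints are within $\delta$ of $m,m'\in\mathcal F$, then its Fisher length is at least $d_{\mathcal F}(m,m')-\varepsilon$.*

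*Proof.* Images of segments in $\Theta$ give $d_{\mathcal F}(\theta,\theta')\le C\|\theta-\theta'\|$, so the distance is bounded. Suppose $m_k\to m$ in $\mathcal F$. Every subsequence has a further subsequence along which chosen preimages converge to a preimage of $m$. Hence $d_{\mathcal F}(m_k,m)\to0$, and continuity follows from the triangle inequality.

Suppose the second claim fails for $\delta=1/k$ and every $k$. The offending curves have bounded length. Parametrise them at constant speed on $[0,1]$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to a curve in $\mathcal F$, with endpoints $m$ and $m'$ say. Length is lower semicontinuous and $d_{\mathcal F}$ is continuous, so the limit has length at most $d_{\mathcal F}(m,m')-\varepsilon$. This contradicts the definition of $d_{\mathcal F}$. ∎

### A.4 Proof of Theorem 4

**Part 1.** Since $H_L=O(L^{1/3})$ on $\Theta$, we may assume $\log T=O(L^{1/3})$. All $o(1)$ terms below are deterministic and uniform over the run.

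*Step 1: the cost of selection.* Put $\zeta_j=LD(y(x_j)\|\nu_j)$. By Lemma A3(b) and Markov's inequality, with probability at least $1-1/L$,

$$\sum_{j\le T}e^{\zeta_j}\le TL^{C+1}.$$

We work on this event. By Jensen's inequality, any $n$ of the $\zeta_j$ have mean at most $\log(TL^{C+1}/n)$.

Write $y_i=y(a_i)$, and let $\bar y_n$ be the mean of $y_1,\dots,y_n$. If $\theta$ fits the first $n$ admissions, then (1) and Lemma A3(a) give

$$\frac1n\sum_{i\le n}D(y_i\|m_\theta)\le\frac1n\sum_{i\le n}D(y_i\|m_{\vartheta_i})+O(1/L)\le\beta(n):=\frac{\log(TL^{C+2}/n)}L.\tag{7}$$

Note that $\beta(n)\le\beta(1)=o(1)$.

*Step 2: the corpus stays near the family.* By convexity, (7) and (5), we have $\|\bar y_n-m_\theta\|=o(1)$ for every $\theta$ that fits the first $n$ admissions. This includes $\theta=\vartheta_n$. The bound on a single $\zeta_j$ gives $\|y_n-m_{\vartheta_n}\|=o(1)$. Hence $\|y_n-\bar y_n\|=o(1)$.

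For $n\ge2$ we have $y_n-\bar y_n=(n-1)(\bar y_n-\bar y_{n-1})$. So the polygon through $\bar y_1,\bar y_2,\dots$ lies in $\mathcal U$ and within $o(1)$ of $\mathcal F$. Let $\ell_n$ be the Fisher length of its segment from $\bar y_{n-1}$ to $\bar y_n$. By (5) and uniform continuity of the metric,

$$(n-1)^2\ell_n^2\le(2+o(1))\,D(y_n\|\bar y_n).\tag{8}$$

*Step 3: the polygon is short.* Let $J_n=\sum_{i\le n}D(y_i\|\bar y_n)$. By (6), $J_n$ is the minimum of $\sum_{i\le n}D(y_i\|m)$ over $m\in\mathcal U$. This has two consequences:

$$J_n\ge J_{n-1}+D(y_n\|\bar y_n),\qquad J_n\le n\beta(n),$$

where the second uses (7). Combining them with (8),

$$\sum_{i=2}^k(i-1)^2\ell_i^2\le(2+o(1))\,k\beta(k)\quad\text{for every }k.$$

By Lemma A2 and (3), the polygon has length at most

$$\frac{2\sqrt2}3\,\frac{\log^{3/2}T}{\sqrt L}+o(1).\tag{9}$$

*Step 4: conclusion.* If $S_t$ is empty, then $\theta_t=\theta_0$. Otherwise, consider the polygon up to $\bar y_{|S_t|}$. By Step 2, it starts within $o(1)$ of $m_{\theta_0}$ and ends within $o(1)$ of $m_{\theta_t}$. By Lemma A4, $d_{\mathcal F}(\theta_0,\theta_t)$ is also bounded by an expression of the form (9). Subadditivity of $x\mapsto x^{2/3}$ gives $H_L(\theta_t)\le\log T+o(L^{1/3})$.

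**Part 2.** *Step 1: the schedule.* Choose a curve $\gamma:[0,\rho]\to\mathcal F$ from $m_{\theta_0}$ to $m_\theta$, parametrised by Fisher length, with $\rho\le d_{\mathcal F}(\theta_0,\theta)+1/L$. Set $\gamma(s)=m_\theta$ for $s>\rho$. Put

$$N=\Big\lceil\exp\big((\tfrac98L\rho^2)^{1/3}+\tfrac\varepsilon2L^{1/3}\big)\Big\rceil,\qquad n_1=L(1+|\mathcal L|).$$

Then $\log N=\Theta(L^{1/3})$ and $\log n_1=o(L^{1/3})$.

Let $z_n=0$ for $n\le n_1$, and $z_n=\sqrt{2\log(N/n)}$ for $n_1<n\le N$. Define

$$s_n=\sum_{i\le n}\frac{z_i}{i\sqrt L},\qquad g_n=\gamma(s_n),\qquad w_n=ng_n-(n-1)g_{n-1}.$$

By (3), for large $L$ we have $s_N\sqrt L\ge\frac{2\sqrt2}3\log^{3/2}(N/(n_1+1))\ge\rho\sqrt L$. Hence $g_N=m_\theta$.

Since $w_n-g_{n-1}=n(g_n-g_{n-1})$,

$$|w_n-g_{n-1}|_{g_{n-1}}\le(1+o(1))\,z_n/\sqrt L=o(1).\tag{10}$$

In particular, $w_n\in\mathcal U$.

The filter is as follows. When $n-1<N$ programs have been admitted, it admits $a$ if and only if $\|y(a)-w_n\|\le A/\sqrt L$. After $N$ admissions it rejects everything.

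*Step 2: the model follows the curve.* The mean of $w_1,\dots,w_n$ is $g_n$, so $\|\bar y_n-g_n\|\le A/\sqrt L$. Let $\hat m_n$ be any exact fit after $n$ admissions, with $\hat m_0=g_0$. Its objective is at least that of $g_n\in\mathcal F$. By Lemma A3(a) and (6),

$$D(\bar y_n\|\hat m_n)\le D(\bar y_n\|g_n)+O(1/L)+\frac{R(\hat m_n)-R(g_n)}{nL}.$$

For $n\le n_1$, the last term is non-positive, because $g_n=m_{\theta_0}$ maximises $R$. For $n>n_1$, it is at most $|\mathcal L|\log(1/\eta)/n=O(1/L)$. By (5),

$$\|\hat m_n-g_n\|=O(L^{-1/2})\qquad(0\le n\le N).\tag{11}$$

Taking $n=N$ gives the claimed accuracy.

*Step 3: the waiting time.* Let $a$ pass the $n$-th test. By (10) and (11),

$$|y(a)-\hat m_{n-1}|_{\hat m_{n-1}}\le(1+o(1))(z_n+O(1))/\sqrt L.$$

Lemma A3(a) and (5) now give

$$\log\frac{p_{w_n}(a)}{p_{\hat m_{n-1}}(a)}\le LD(y(a)\|\hat m_{n-1})+O(1)\le\log\frac Nn+o(\log N).$$

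By Lemma A3(c), a draw from $p_{w_n}$ passes the test with probability at least $1/2$. So a draw from the current model passes with probability at least $(n/N)N^{-o(1)}$.

The expected total number of candidates is therefore at most

$$N^{o(1)}\sum_{n\le N}\frac Nn=\exp\big(H_L(\theta)+\tfrac\varepsilon2L^{1/3}+o(L^{1/3})\big).$$

Markov's inequality completes the proof. ∎

### A.5 The Cube-Root Law

**Proof of Theorem 5.** The minimum defining $\Phi_L$ is attained, by continuity and compactness.

*Part 1.* Apply Theorem 4(1) with $\varepsilon/2$. With probability at least $1-1/L$, every model used has $H_L(\theta_t)<\Phi_L$. By the definition of $\Phi_L$, such a model has $p_{\theta_t}(\mathcal E_L)\le e^{-\Phi_L}$. The success probability is therefore at most

$$\frac1L+\sum_{j\le T}\mathbb P\big(x_j\in\mathcal E_L,\ \nu_j(\mathcal E_L)\le e^{-\Phi_L}\big)\le\frac1L+Te^{-\Phi_L}=o(1).$$

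*Part 2.* Let $\theta^*$ attain the minimum, with kernel $P^*$ and law $p^*$. Apply Theorem 4(2) with $\varepsilon/2$. With probability $1-o(1)$, within $\exp(\Phi_L+\frac\varepsilon2L^{1/3})$ candidates we reach a kernel $P$ with $\|P-P^*\|=O(L^{-1/2})$. Let $p$ be its law.

Put $\alpha=1+1/\varepsilon$. For every context $c$,

$$\sum_vP(v\mid c)\Big(\frac{P^*(v\mid c)}{P(v\mid c)}\Big)^\alpha=1+O(1/L),$$

because the first-order terms sum to zero. Conditioning token by token gives $\mathbb E_p(p^*/p)^\alpha=O(1)$. By Hölder's inequality, $p^*(\mathcal E_L)\le C\,p(\mathcal E_L)^{1/(1+\varepsilon)}$.

Hence $p(\mathcal E_L)=\Omega(e^{-(1+\varepsilon)\Phi_L})$. A further $\lceil Le^{(1+\varepsilon)\Phi_L}\rceil$ draws from $p$ find $\mathcal E_L$ with probability $1-o(1)$. The total is within the stated budget for large $L$. ∎

**Proof of Corollary 6.** Lemma A3(b) and (5) give

$$p_\theta\big(\|y(a)-m_\theta\|>\delta\big)\le L^Ce^{-c_0\delta^2L}.$$

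Fix $\xi>0$. By uniform continuity of $F$, two estimates hold uniformly in $\theta$:

- if $F(m_\theta)\le\tau-\xi$, then $p_\theta(\mathcal E_L)\le e^{-\Omega(L)}$;
- if $F(m_\theta)\ge\tau+\xi$, then $p_\theta(\mathcal E_L)=1-o(1)$.

The first estimate proves the claims about frozen sampling and unattainable $\tau$. The second, together with the strictness condition, gives $\limsup\Phi_L/L^{1/3}\le(\frac98d_\tau^2)^{1/3}$. With Theorem 4(2), it also gives the claim about the elite probability.

Since $\Phi_L=O(L^{1/3})$, the first estimate shows that every limit point of the minimisers has $F(m_\theta)\ge\tau$. Continuity of $d_{\mathcal F}$ then gives the matching lower limit. Finally, $d_\tau>0$ because $F<\tau$ on a neighbourhood of $m_{\theta_0}$. ∎

### A.6 Thresholds and Deltas

We use two classical bounds. Let $X$ be a sum of $L$ independent Bernoulli variables, with mean $LQ$ and variance $v^2$. Write $\mathrm{kl}$ for binary relative entropy.

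- **Hoeffding (1963, Theorem 1).** $\mathbb P(X\ge Lx)\le e^{-L\,\mathrm{kl}(x\|Q)}$ for $x\ge Q$, and symmetrically for the lower tail.
- **Kolmogorov's lower bound (Stout, 1974, Theorem 5.2.2).** For every $\xi>0$ there are $x_0,c>0$, depending only on $\xi$, such that $\mathbb P(X>LQ+xv)\ge e^{-(1+\xi)x^2/2}$ whenever $x_0\le x\le cv$.

**Proof of Theorem 7.** Let $p_j$ be the model's probability of agreeing with $a^*$ at position $j$. Exact fine-tuning sets $p_j$ to the corresponding frequency in the whole corpus. So $Q=\frac1L\sum_jp_j$ is the mean score of that corpus. The static part has mean score $1/2$.

Put $\psi(x)=\arcsin(2x-1)$ for $x\ge\frac12$, and $\psi(x)=2x-1$ for $x<\frac12$. The derivative is $(x(1-x))^{-1/2}$ on $[\frac12,1)$ and $2$ below $\frac12$.

*Part 1.* By Hoeffding's bound, each of the $L+1$ possible scores contributes at most one to $\mathbb Ee^{L\,\mathrm{kl}(q\|Q)}$. We argue as in Step 1 of Theorem 4(1). With probability at least $1-1/L$, any $n$ candidates have mean $\mathrm{kl}(q\|Q)$ at most

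$$\beta(n)=\frac{\log(TL(L+1)/n)}L=o(1),$$

where $Q$ refers to each candidate's generating model. Work on this event. By Pinsker's inequality, every candidate has $|q-Q|=o(1)$.

Suppose the first elite candidate appears in cycle $t$. Then $Q_t\ge\tau-o(1)$. Also $Q_s<\tau$ for all $s\le t$, since $Q_s$ is an average of $1/2$ and non-elite scores.

Let $k_i$ be the value of $\mathrm{kl}(q\|Q)$ for $a_i$. If $a_i$ is admitted in cycle $s<t$, then

$$\psi'(Q_s)^2(q(a_i)-Q_s)^2\le(2+o(1))\,k_i.$$

This is Pinsker's inequality when $Q_s<\frac12$, and Taylor's theorem otherwise. Moreover,

$$Q_{s+1}-Q_s=\frac1{2L+|S_{s+1}|}\sum_{|S_s|<i\le|S_{s+1}|}(q(a_i)-Q_s)=o(1).$$

The derivative $\psi'$ is positive and uniformly continuous on $[0,\tau]$. Summing over cycles gives

$$\psi(Q_t)\le(1+o(1))\sum_{i\le|S_t|}\frac{\sqrt{2k_i}}i.$$

The first summand is $o(1)$. For the rest, apply Lemma A2 with $\ell_i=\sqrt{2k_i}/i$ and $r=\sqrt{2\beta}$. With (3), this yields

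$$\psi(\tau)\le\frac{2\sqrt2}3\frac{\log^{3/2}T}{\sqrt L}+o(1)\le(1-\varepsilon)^{3/2}\psi(\tau)+o(1),$$

which is false for large $L$.

*Part 2, progress.* Here $n$ counts the whole corpus and starts at $2L$. Let $z_n=\sqrt{2\log(N/n)}$. Since $\psi$ is convex on $[\frac12,1]$, an admission at size $n$ raises $\psi(Q)$ by at least $z_n/((n+1)\sqrt L)$. By (3),

$$\sum_{2L\le n<N/L}\frac{z_n}{(n+1)\sqrt L}\ \longrightarrow\ (1+\varepsilon)^{3/2}\psi(\tau).\tag{12}$$

So, for large $L$, $Q$ reaches $\tau$ before $n$ reaches $N/L$. At that point some admitted program is elite. Until then, $\sqrt{2\log L}\le z_n=O(L^{1/6})$.

*Part 2, waiting time.* Let $W=\frac1L\sum_j(p_j-Q)^2$. Stop the process as soon as $Q\ge\tau$ or $W>\varepsilon\tau(1-\tau)$. Before stopping, the number $X$ of agreements has variance

$$v^2=L\big(Q(1-Q)-W\big)\ge(1-\varepsilon)LQ(1-Q).$$

By Kolmogorov's bound, the admission probability is at least $(n/N)^{(1+o(1))/(1-\varepsilon)}$. The expected number of candidates before stopping is thus at most $N^{1/(1-\varepsilon)+o(1)}$. Since $(1+\varepsilon)/(1-\varepsilon)\le1+4\varepsilon$, the process stops within the stated budget with probability $1-o(1)$.

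*Part 2, control of $W$.* It remains to show that the process is unlikely to stop because of $W$. Write the rule as $X\ge h$ with $h$ an integer, and put $G(h)=\mathbb P(X\ge h)$. Let $I_j$ indicate agreement at position $j$. For $j\ne k$,

$$\mathbb E[I_j-I_k\mid X\ge h]=(p_j-p_k)\,\frac{\mathbb P(X-I_j-I_k\ge h-1)}{G(h)}.\tag{13}$$

The fraction is at most $G(h-1)/G(h)$. The law of $X$ is a convolution of Bernoulli laws, so it is log-concave, and so is its tail $G$. Taking $b=\lceil z_n\sqrt L\rceil$,

$$\frac{G(h-1)}{G(h)}\le\Big(\frac{G(h)}{G(h+b)}\Big)^{1/b}\le e^{O(z_n^2)/b}=1+O(z_n/\sqrt L).$$

The second inequality uses Kolmogorov's bound, since $h+b\le LQ+O(z_nv)$.

An admission changes $\Delta=p_j-p_k$ to $\Delta'=\Delta+(I_j-I_k-\Delta)/(n+1)$. By (13), conditionally on the past,

$$\mathbb E\Delta'^2\le\Big(1+\frac{Cz_n}{(n+1)\sqrt L}\Big)\Delta^2+\frac4{(n+1)^2}.$$

Because $W=\frac1{2L^2}\sum_{j,k}(p_j-p_k)^2$, the same inequality holds for the stopped process $W$. By (12), the product of the multiplicative factors is bounded. Initially $W=0$, so at the stopping time

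$$\mathbb EW=O\Big(\sum_{n\ge2L}n^{-2}\Big)=O(1/L).$$

By Markov's inequality, the process stops because of $W$ with probability $O(1/L)$. ∎

**Proof of Theorem 8.** Fix $a^*\in\mathcal E$. Admit a candidate if and only if it is strictly closer to $a^*$, in Hamming distance, than every corpus member. There are at most $L$ admissions.

When the smallest distance is $k\ge1$, a candidate is admitted with probability at least $\eta k/(L(|\mathcal L|+L))$. Summing the expected waiting times over $k=1,\dots,L$ gives the bound. On the hidden target, being closer to $a^*$ is the same as having a higher score. ∎

## Appendix B: Extended Remarks

**Regularisers and imperfect warm starts.** Lemma A1 uses only that $R$ is a fixed function maximised by $\theta_0$, so $R$ may include a fixed regulariser. If $R(\theta_0)\ge\sup R-\Delta_0$, then (1) loses a factor $e^{-\Delta_0}$. Theorem 2 then holds with $\kappa_\delta+\Delta_0$ in place of $\kappa_\delta$.

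**How much forgetting is needed.** Suppose $\mathcal L$ is empty and the corpus is periodically discarded, giving $k$ phases. Apply Theorem 2 to each phase with failure probability $\delta/k$. The total gain is at most $k$ times the resulting bound with $n=1$. In the setting of Corollary 3, with $M=O(1)$ and polylogarithmic $\kappa$, a constant gain on a polynomial budget therefore requires $k\ge\sqrt L/\mathrm{polylog}(L)$.

**Duplicates.** In the constructions of Theorems 4 and 7, each program has probability $e^{-\Omega(L)}$ under every model used before stopping. Only $e^{O(L^{1/3})}$ candidates are drawn during training. Rejecting exact duplicates therefore changes the run with probability $o(1)$. A similarity filter imposed in addition could slow these constructions, but the lower bounds apply to it unchanged.
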